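\documentclass[authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}
\title{Exact recovery of a function from the power spectrum of its wave function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The power spectrum of $\exp(iS/\tau)$ is known to approximate the gradient density of $S$ as $\tau\to0$. We prove that, at any fixed $\tau$, it determines $S$ itself among all real polynomials. The result holds in every dimension, on every smooth convex domain of positive curvature. The only ambiguities are an additive constant and, for a centrally symmetric domain, the twin $-S(-x)$. In optical terms, one point spread function determines every finite Zernike expansion on a circular pupil up to these ambiguities, even in the presence of a central obstruction and spiders. We also prove that the spectra at any two values of $\tau$ determine every real-analytic $S$ on a disc, or on any symmetric analytic oval, in the same sense. Neither result has a genericity or smallness assumption, and both fail on a square. The proofs use the stationary phase method and an exact identity for the characteristic function of the power spectrum.
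\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $S$ be a real function on a bounded domain in $\R^d$, and let $P^S_\tau$ be the normalized power spectrum of the wave function $\exp(iS/\tau)$. \citet{GRB} showed in one dimension that $P^S_\tau$, integrated over small intervals, converges as $\tau\to0$ to the density of $S'(X)$ for a uniformly distributed $X$. Their result was extended to all dimensions by \citet{GRC} and given error bounds by \citet{GR}. In these works the interference terms in $P_\tau^S$ are errors to be averaged away. The subject of the present paper is what the spectrum determines when $\tau$ is held fixed and these terms are kept.

Two ambiguities cannot be avoided. Adding a constant to $S$ leaves the spectrum unchanged. If the domain is symmetric about the origin, so does replacing $S$ by its \emph{twin}
\begin{equation}
\widetilde S(x)\equiv-S(-x).
\end{equation}
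Neither operation changes the distribution of the gradient. Theorem~\ref{thm:one} says that for polynomials on a smooth convex domain of positive curvature there is no other ambiguity:
\begin{equation}\label{eq:claim}
P^T_\tau=P^S_\tau\quad\Longrightarrow\quad T-S\ \text{ or }\ T-\widetilde S\ \text{ is constant}.
\end{equation}
The second alternative drops out if the domain has no centre of symmetry. Theorem~\ref{thm:two} reaches the conclusion of \eqref{eq:claim} for all real-analytic functions on a symmetric analytic oval in the plane, from two values of $\tau$.

Three points fix the scope of these results.
\begin{itemize}
\item There is no exceptional set. The degree of the polynomial is unknown and unrestricted, as are the sizes of its coefficients. The competitor $T$ is taken from the same class as $S$.
\item The shape of the domain matters. On the square $[-1,1]^2$ the functions $x_1^2+x_2^2$ and $x_1^2-x_2^2$ have the same spectrum for every $\tau$.
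\item The constant modulus of the wave function matters. Let $w=(1-|x|^2)^2(2+x_1)$ on the unit disc and $w=0$ outside. The functions $\Delta w\pm iw$ are polynomials on the disc with equal moduli and equal power spectra. They are not related by a constant factor, with or without a conjugate reflection.
\end{itemize}

\subsection{Motivation from optics}

In optics $S$ is the aberration of a wavefront, $2\pi\tau$ is the wavelength, and $P_\tau^S$ is the point spread function. Aberrations are routinely estimated by fitting a polynomial, written in the Zernike basis, to such data; this is how \citet{Fienup} characterized the Hubble telescope. Statement \eqref{eq:claim} says that this model is identifiable from a single image. Practitioners commonly remove ambiguities by taking further images with a known defocus or at other wavelengths \citep{Gonsalves}.

In one dimension, the recovery of a general function from its Fourier modulus has many solutions \citep{Walther}. Uniqueness theorems under extra assumptions, including some for pure phase functions, are surveyed by \citet{KST}. In higher dimensions, ambiguities come from factorizations of the Fourier transform \citep{BN,SH}, and almost every discrete image has only the trivial ones \citep{Hayes}. On this basis \citet{Chimitt} obtain almost sure uniqueness of a discrete wavefront on an asymmetric pupil. \citet{Martinache} uses such pupils for small aberrations. Almost sure statements do not decide the question for a prescribed family such as the polynomials, and the Fourier transform does factor for every radial aberration on the disc.

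The closest deterministic results that we know are those of \citet{Klibanov}, who treats pure phase functions on a square under additional hypotheses on the phase, and \citet{Bianchi}, who recovers a smooth convex domain of positive curvature when $S=0$. To our knowledge Theorems~\ref{thm:one} and~\ref{thm:two} are both new for the disc.

\section{Domains and boundary expansions}

For a bounded set $\Omega\subset\R^d$ of positive measure and $\tau>0$, define
\begin{equation}
P^S_\tau(u)\equiv\frac1{(2\pi\tau)^d|\Omega|}\left|\int_\Omega e^{i(S(x)-u\cdot x)/\tau}\,dx\right|^2 .
\end{equation}
An \emph{ovaloid} is a convex body $K$ whose boundary is $C^\infty$ and has positive Gauss curvature. For $d=1$ it is an interval. We write $x(\nu)$ for the boundary point with outer unit normal $\nu$, $\kappa(\nu)$ for the curvature there, and $s_\pm\equiv\nu\cdot x(\pm\nu)$. If $K$ has a centre of symmetry, we place the origin there and call $K$ \emph{symmetric}. ``Analytic on $K$'' means real-analytic on a neighbourhood of $K$.

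The first lemma is classical; see \citet{Kobayashi} and \citet[Section~4]{Bianchi}.

\begin{lemma}[Section Lemma]\label{lem:section}
Let $K$ be an ovaloid, $d\ge2$, $f\in C^\infty(K)$ and $\gamma=(d+1)/2$. The integral of $f$ over $K\cap\{\nu\cdot x=s\}$ equals $[(s_+-s)(s-s_-)]^{\gamma-1}$ times a smooth function on $[s_-,s_+]$. As $|t|\to\infty$ with $\operatorname{Im}t\ge0$,
\begin{equation}\label{eq:halfplane}
\left|\,|t|^{\gamma}e^{-s_+\operatorname{Im}t}\Big|\int_Kf\,e^{-it\nu\cdot x}dx\Big|-A_+\right|\le A_-+O(|t|^{-1}),
\end{equation}
where $A_\pm=c_d\,|f(x(\pm\nu))|\,\kappa(\pm\nu)^{-1/2}$ and $c_d>0$.
\end{lemma}

For a real polynomial $S$, define the entire function
\begin{equation}
G_S(h)\equiv\int_Ke^{i(S(x+h)-S(x))}\,dx .
\end{equation}

\begin{lemma}[Independence Lemma]\label{lem:indep}
Let $K$ be an ovaloid and let $S_1,\dots,S_l$ be real polynomials, no two of which differ by a constant. Then $G_{S_1},\dots,G_{S_l}$ are linearly independent.
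\end{lemma}

The last lemma of this section concerns a symmetric ovaloid $K\subset\R^2$ with analytic boundary. Put $\nu=(\cos\theta,\sin\theta)$ and $\nu'=d\nu/d\theta$. For a real function $U$ analytic on $K$, let
\begin{equation}
a_U(\theta)\equiv\nabla U(x(\nu))\cdot\nu,\qquad b_U(\theta)\equiv\nabla U(x(\nu))\cdot\nu' .
\end{equation}
Note that $b_{\widetilde U}(\theta)=-b_U(\theta+\pi)$. We write $\dist$ for the distance to $\partial K$, and $\langle V\rangle_U$ for the mean of $V$ over $K$ with weight $e^{R\nu\cdot x+\mu U}$.

\begin{lemma}[Expansion Lemma]\label{lem:exp}
There is a formal series $L_U(R,\mu)=\sum_{n\ge0}\ell_n(\theta,\mu)R^{-n}$ with the properties below. Each $\ell_n$ is a polynomial in $\mu$ without constant term, and its coefficients are real analytic functions of $\theta$.
\begin{itemize}
\item[(a)] For fixed $\mu\in\C$ and $R\to+\infty$, we have $\langle e^{\mu U}\rangle_0\sim\exp L_U$. The first two terms are
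\begin{equation}\label{eq:ell}
\ell_0=\mu U(x(\nu)),\qquad
\ell_1=\mu\Big(\frac\kappa2\Big(\frac{b_U}\kappa\Big)'-a_U\Big)+\frac{\mu^2b_U^2}{2\kappa}.
\end{equation}
If $V=v(\theta)\dist^j+O(\dist^{j+1})$ is smooth, then $\langle V\rangle_U=j!\,v(\theta)R^{-j}+O(R^{-j-1})$.
\item[(b)] For real $\lambda$ and $t\to+\infty$,
\[
\int_Ke^{i(\lambda U-t\nu\cdot x)}dx\sim Z\exp L_U(-it,i\lambda)+\overline{Z\exp L_{\widetilde U}(-it,i\lambda)} .
\]
Here $Z$ is $e^{-its_+}t^{-3/2}$ times an invertible series in $1/t$, and does not depend on $U$ or $\lambda$.
\item[(c)] For small real $\varepsilon$, we have $\log\langle e^{\varepsilon RU}\rangle_0\sim\sum_{m\ge-1}g_m(\theta,\varepsilon)R^{-m}$ with smooth $g_m$. Expanding each $g_m$ in powers of $\varepsilon$ and putting $\varepsilon=\mu/R$ gives $L_U$.
\end{itemize}
\end{lemma}

All lemmas are proved in \ref{app}.

\section{The characteristic function of the power spectrum}

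Let $f=\exp(iS/\tau)$. The characteristic function of $P_\tau^S$ is the normalized autocorrelation of $f$:
\begin{equation}\label{eq:C}
\int P^S_\tau(u)e^{iu\cdot h/\tau}du=\frac{C(h)}{|\Omega|},\qquad
C(h)\equiv\int_{\Omega\cap(\Omega-h)}f(x+h)\overline{f(x)}\,dx .
\end{equation}
\citet{GRB} used this relation informally. One obstacle they noted is that the region of integration moves. The next lemma removes the moving region exactly.

\begin{lemma}[Reflection Lemma]\label{lem:refl}
Let $\Omega$ be any bounded open set with $C^\infty$ boundary, let $f\in C^\infty(\R^d)$, and put
\begin{equation}
H(h)\equiv\int_\Omega\Big(f(x+h)\overline{f(x)}+f(x)\overline{f(x-h)}\Big)dx .
\end{equation}
For almost every direction $\omega$, the function $t\mapsto C(t\omega)$ is smooth up to $t=0$ from either side. Its two one-sided Taylor series at $0$ add up to the Taylor series of $H(t\omega)$.
\end{lemma}

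For $f\equiv1$, the first one-sided derivative was computed by \citet{Matheron}. In that case the lemma says that the one-sided derivatives of positive even order vanish. This is familiar in small-angle scattering after averaging over directions \citep{KP,WS}.

\begin{corollary}\label{cor:moments}
Let $\Omega$ be as in Lemma~\ref{lem:refl}, let $S\in C^\infty(\overline\Omega)$, and let $X$ be uniform on $\Omega$. The spectra at any $m$ distinct values of $\tau$ determine all moments of $\nabla S(X)$ up to order $2m$. In particular, one spectrum gives the mean and the covariance exactly.
\end{corollary}

\noindent\emph{Proof.} Extend $S$ smoothly to $\R^d$. By the lemma, for almost every $\omega$ the spectrum determines
\[
\frac{(-i\tau)^n}{2|\Omega|}\frac{d^n}{dt^n}H(t\omega)\Big|_{t=0}
=\frac1{|\Omega|}\int_\Omega\operatorname{Re}\big[(\partial_\omega S-i\tau\partial_\omega)^n1\big]dx .
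\]
For $n\ge1$ the right side is a polynomial in $\tau^2$ of degree at most $(n-1)/2$. Its constant term is $E[(\omega\cdot\nabla S(X))^n]$. When $n\le2m$, we recover it by interpolation. \qed

\section{Determination of the function by its power spectrum}

\begin{theorem}\label{thm:one}
Let $K\subset\R^d$ be an ovaloid and let $S,T$ be real polynomials. Suppose that $P^S_\tau=P^T_\tau$ on the domain $K$ for one $\tau>0$.
\begin{itemize}
\item[(i)] If $K$ is symmetric, then $T-S$ or $T-\widetilde S$ is constant.
\item[(ii)] If $K$ has no centre of symmetry, then $T-S$ is constant.
\end{itemize}
In both cases $\nabla S(X)$ and $\nabla T(X)$ have the same distribution.
\end{theorem}

\begin{theorem}\label{thm:two}
Let $K\subset\R^2$ be a symmetric ovaloid with analytic boundary, and let $S,T$ be real and analytic on $K$. Suppose that $P^S_\tau=P^T_\tau$ for two distinct values of $\tau>0$. Then $T-S$ or $T-\widetilde S$ is constant.
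\end{theorem}

When $\partial K$ is analytic, both theorems carry over to obstructed domains, such as an annular pupil with spiders. This follows from the next lemma.

\begin{lemma}[Obstruction Lemma]\label{lem:obs}
Let $K$ be an ovaloid with analytic boundary and let $S,T$ be real and analytic on $K$. Let $\Omega\subset K$ be measurable and coincide with $K$ near $x(\nu)$ and near $x(-\nu)$, for some $\nu$. If $P^S_\tau=P^T_\tau$ on the domain $\Omega$, then $P^S_\tau=P^T_\tau$ on the domain $K$.
\end{lemma}

\subsection{Brief exposition of the results}

The autocorrelation $C$ has compact support. For polynomial $S$, however, the function $H$ is entire, so the Reflection Lemma lets us evaluate it at arbitrarily large $h$. There it involves the values of $S$ far outside the domain. These are large, and $|h|$ plays the part that $1/\tau$ plays in the asymptotic theory. Stationary phase then reads off $S$ from the oscillations of $H$, although $\tau$ is fixed.

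An analytic $S$ need not extend far from $K$, so for Theorem~\ref{thm:two} we use the tail of the spectrum instead. Its coefficients are polynomials in $\mu=i/\tau$. Two values of $\tau$, together with their conjugates and $\mu=0$, determine those of degree at most four. The resulting differential equations along $\partial K$ turn out to be incompatible with a nontrivial ambiguity.

\subsection{Formal proof of Theorem~\ref{thm:one}}

Dividing $S$ and $T$ by $\tau$, we may assume $\tau=1$.

\medskip\noindent\textbf{case (i)}: $K$ is symmetric. By \eqref{eq:C} and Lemma~\ref{lem:refl}, the entire functions $H$ built from $e^{iS}$ and $e^{iT}$ have the same Taylor series on almost every line through $0$. They are therefore equal. Substituting $x\to-x$ in the second term of $H$ gives
\begin{equation}
G_S+G_{\widetilde S}=G_T+G_{\widetilde T}.
\end{equation}
Group these four terms by the classes of the polynomials modulo constants. If $T$ were in neither the class of $S$ nor that of $\widetilde S$, its class would have a nonzero total coefficient. This contradicts Lemma~\ref{lem:indep}.

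\medskip\noindent\textbf{case (ii)}: $K$ has no centre of symmetry, so $d\ge2$. Let $F_S$ and $F_T$ be the Fourier transforms of $e^{iS}1_K$ and $e^{iT}1_K$. They are entire, and $|F_S|=|F_T|$ on $\R^d$. Following \citet{Kobayashi} and \citet{Bianchi}, we study them on complex lines.

By Minkowski's uniqueness theorem, $\kappa$ determines $K$ up to translation. Hence $\kappa$ is not even, and $\kappa(\nu)<\kappa(-\nu)$ for a nonempty open set of $\nu$. For such $\nu$ we have $A_+>A_-$ in \eqref{eq:halfplane}, for both wave functions. So the meromorphic function $B(t)=F_T(t\nu)/F_S(t\nu)$ and its reciprocal are bounded for large $t$ in the closed upper half-plane. Since $B(t)\overline{B(\bar t)}=1$, the function $B$ is bounded for all large $t\in\C$. It is therefore rational.

Now expand $F_T(t\xi)/F_S(t\xi)=\sum_{n\ge0}c_n(\xi)t^n$, where the $c_n$ are homogeneous rational functions. For some $m$, the function $B$ has degree at most $m$ for a set of $\nu$ of positive measure. The determinants $\det(c_{n+j+k})_{j,k=0}^m$ with $n\ge1$ vanish almost everywhere on that set, hence identically. By Kronecker's criterion, a power series over a field is rational if these determinants vanish for some $m$ and all large $n$ \citep[Chapter~V, \S5]{Koblitz}. Apply this over the field $\C(\xi)$, clear denominators, fix a generic $t$ and rescale $\xi$. We obtain nonzero polynomials $\Pi,\Pi_1$ with
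\begin{equation}\label{eq:ratio}
\Pi F_T=\Pi_1F_S,
\end{equation}
and we may take them to be coprime.

Let $\Pi^*$ be $\Pi$ with its coefficients conjugated. Since $|\Pi|=|\Pi_1|$ on $\R^d$, we have $\Pi\Pi^*=\Pi_1\Pi_1^*$. Thus $\Pi_1$ divides $\Pi^*$ and has the same degree, so it is a constant multiple of $\Pi^*$. Moreover $F_S/\Pi=F_T/\Pi_1$ is holomorphic off the set $\{\Pi=\Pi_1=0\}$. That set has codimension at least two, so $F_S/\Pi$ is entire. If the Fourier transform of a compactly supported distribution remains entire after division by a polynomial, the quotient is again such a transform \citep[Theorem~7.3.2]{Hormander}. Hence
\[
e^{iS}1_K=\Pi(-i\nabla)v
\]
for some compactly supported distribution $v$.

In the interior of $K$, Equation~\eqref{eq:ratio} reads $\Pi(-i\nabla)e^{iT}=\Pi_1(-i\nabla)e^{iS}$. By analyticity this holds on all of $\R^d$. The two sides are polynomial multiples of $e^{iT}$ and $e^{iS}$. If $T-S$ is not constant, then $e^{i(T-S)}$ is not a rational function, so both sides vanish. In that case
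\[
|K|=\big\langle\Pi(-i\nabla)v,\,e^{-iS}\big\rangle
=\big\langle v,\,\overline{\Pi^*(-i\nabla)e^{iS}}\big\rangle=0,
\]
which is false. Hence $T-S$ is constant. \qed

\subsection{Formal proof of Theorem~\ref{thm:two}}

Let $\lambda_1\ne\lambda_2$ be the two values of $1/\tau$, and put $M_U(R,\mu)\equiv L_U(R,\mu)+L_U(-R,-\mu)$. Take the squared modulus in Lemma~\ref{lem:exp}(b). The terms containing $e^{-2its_+}$ show that $\exp(L_S+L_{\widetilde S})=\exp(L_T+L_{\widetilde T})$ at $\mu=i\lambda_j$. The difference of the exponents lies in $2\pi i\mathbb Z$. By \eqref{eq:ell} it is continuous in $\theta$ and changes sign under $\theta\to\theta+\pi$, so it is zero. Since the coefficients are real,
\begin{equation}\label{eq:A}
(L_T-L_S)+(L_{\widetilde T}-L_{\widetilde S})=0\quad\text{at }\mu=0,\ \pm i\lambda_1,\ \pm i\lambda_2 .
\end{equation}

The nonoscillating terms show that the pairs $(e^{M_S},e^{M_{\widetilde S}})$ and $(e^{M_T},e^{M_{\widetilde T}})$ have the same sum. By \eqref{eq:A} they have the same product. Formal series with coefficients analytic on the circle form an integral domain. So for each $j$, one of the following holds at $\mu=\pm i\lambda_j$:
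\begin{align}
M_T&=M_S\quad\text{and}\quad M_{\widetilde T}=M_{\widetilde S},\label{eq:direct}\\
M_T&=M_{\widetilde S}\quad\text{and}\quad M_{\widetilde T}=M_S.\label{eq:crossed}
\end{align}

By \eqref{eq:ell}, the first two terms of \eqref{eq:A} give $b_S+b_{\widetilde S}=b_T+b_{\widetilde T}$ and $b_S^2+b_{\widetilde S}^2=b_T^2+b_{\widetilde T}^2$. Hence $(b_T-b_S)(b_T-b_{\widetilde S})=0$, and one factor vanishes identically. Replacing $S$ by $\widetilde S$ if necessary and adding a constant, we may assume that
\[
\delta\equiv T-S\quad\text{vanishes on }\partial K .
\]

\medskip\noindent\textbf{case (i)}: $b_S\equiv b_{\widetilde S}$. Write $S=O+E$ and $T=O_1+E_1$ as sums of odd and even parts. The function $E$ is constant on $\partial K$. After adding a common constant to $S$ and $T$, the functions $O_1-O$, $p=E_1+E$ and $q=E_1-E$ all vanish on $\partial K$. The left side of \eqref{eq:A} equals $I_1+I_2$, where
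\begin{align*}
I_1&=\sum_\pm\big(L_{O_1\pm E_1}-L_{O\pm E_1}\big)
=\mu\sum_\pm\int_0^1\langle O_1-O\rangle_{O\pm E_1+s(O_1-O)}\,ds,\\
I_2&=\sum_\pm\big(L_{O\pm E_1}-L_{O\pm E}\big)
=\mu^2\iint_{[-1/2,1/2]^2}\big(\langle pq\rangle-\langle p\rangle\langle q\rangle\big)\,ds\,dt .
\end{align*}
The means in $I_2$ are taken with $U=O+sp+tq$.

Take $\mu=i\lambda_1$ and apply Lemma~\ref{lem:exp}(a). If $O_1\ne O$, the leading coefficient of $I_1$ is nonzero and purely imaginary. Suppose that $p$ and $q$ are both nonzero, with leading terms $p_j(\theta)\dist^j$ and $q_l(\theta)\dist^l$, where $j,l\ge1$. Then the leading coefficient of $I_2$ is $\mu^2\big((j+l)!-j!\,l!\big)p_jq_l$, which is nonzero and real. Thus $I_1+I_2=0$ forces $O_1=O$, and $p=0$ or $q=0$. This means $T=\widetilde S$ or $T=S$.

\medskip\noindent\textbf{case (ii)}: $b_S\not\equiv b_{\widetilde S}$. We assume $\delta\not\equiv0$ and derive a contradiction. Write
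\[
\delta=\beta(\theta)\dist^k+O(\dist^{k+1}),\qquad k\ge1,\quad\beta\not\equiv0 .
\]
Put $\Sigma=(S+T)/2$ and $p=\Sigma-\widetilde\Sigma$, so that $b_p\not\equiv0$.

We have $L_T-L_S=\mu\int_0^1\langle\delta\rangle_{S+s\delta}\,ds$. For fixed $\mu$ this series begins with $\mu\,k!\,\beta R^{-k}$. For $\mu=\varepsilon R$ the corresponding function is $O(R^{1-k})$. By Lemma~\ref{lem:exp}(c), the coefficient of $R^{-n}$ therefore has degree at most $n-k+1$ in $\mu$. The same holds for the twins, and \eqref{eq:A} shows that $\widetilde\delta$ has leading term $-\beta\dist^k$.

\smallskip\noindent\emph{Step 1: the terms of highest degree.}
Work near an arc of $\partial K$ on which $\beta$ has a fixed sign $\sigma=\pm1$. There $\delta=\sigma\rho^k$ for an analytic defining function $\rho$ that is positive inside $K$. Choose analytic coordinates $(y,\rho)$ in which the area element is $dy\,d\rho$.

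For small $\varepsilon>0$, let $u=\nu/\varepsilon$ and $\Phi=u\cdot x+\Sigma$. With $\mu=\varepsilon R$, the weight in $\langle\cdot\rangle_\Sigma$ is $e^{\mu\Phi}$. On each level curve of $\rho$ near the boundary, $\Phi$ has a nondegenerate maximum. Along the curve of these maxima put
\[
N=-\Phi_\rho,\qquad J=-\Phi_{yy},\qquad Q=\frac{\dot J}J+(k+3)\frac{\dot N}N,
\]
where the dot is $d/d\rho$. From now on $N$, $J$ and $Q$ are evaluated at $\rho=0$ and regarded as functions of $u$.

Laplace's method in $y$ leaves a weight proportional to
\[
e^{-\mu N\rho}\Big(1-\frac{\dot J}{2J}\rho-\frac{\mu\dot N}2\rho^2+\cdots\Big),
\]
where the omitted terms are $O(\mu^{-2})$ on the scale $\rho\sim1/\mu$. Hence
\[
\langle\rho^k\rangle_\Sigma=\frac{k!}{(\mu N)^k}\Big(1-\frac{kQ}{2\mu N}+O(\mu^{-2})\Big).
\]
Since $T=\Sigma+\delta/2$ and $S=\Sigma-\delta/2$, Taylor's formula gives $L_T-L_S=\mu\langle\delta\rangle_\Sigma+O(R^{3-3k})$. For $k\ge2$ we obtain, in the sense of Lemma~\ref{lem:exp}(c),
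\begin{equation}\label{eq:top}
L_T-L_S=\frac{\sigma k!\,\varepsilon}{(\varepsilon N)^k}\Big(R^{1-k}-\frac{kQ}{2\varepsilon N}R^{-k}\Big)+O(R^{-k-1}).
\end{equation}
For $k=1$, adding $\pm\delta/2$ to $\Sigma$ replaces $N$ by $N\mp\sigma/2$ and leaves $J$ unchanged, so
\begin{equation}\label{eq:top1}
L_T-L_S=\log\frac{\varepsilon N+\sigma\varepsilon/2}{\varepsilon N-\sigma\varepsilon/2}+O(R^{-1}).
\end{equation}
Both $\varepsilon N$ and $Q$ are smooth at $\varepsilon=0$, being the corresponding quantities for the phase $\nu\cdot x+\varepsilon\Sigma$. At $\varepsilon=0$ we have $\varepsilon N=|\beta|^{-1/k}$.

\smallskip\noindent\emph{Step 2: consequences of \eqref{eq:A}.}
For $n\le k+3$, the coefficient of $R^{-n}$ in \eqref{eq:A} has degree at most four and has five zeros. It therefore vanishes identically. Let $\widetilde N$ be defined from the twins as $N$ was from $S$ and $T$. The leading terms of \eqref{eq:top} or \eqref{eq:top1} for the two pairs then cancel up to $O(\varepsilon^5)$. This gives
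\begin{equation}\label{eq:contact}
N(u)-\widetilde N(u)=O(|u|^{-3}).
\end{equation}

Rotate the axes so that $|\theta|<\pi/2$ on the arc, and parametrize the arc by $\eta=\tan\theta$. In this step, primes denote $d/d\eta$. On the arc put
\[
v=-\nabla\Sigma,\qquad c=-\nabla\rho=\frac{(1,\eta)}{w},\qquad w=\sqrt{1+\eta^2}\,|\beta|^{-1/k}.
\]
The function $w$ is the same for the twins. At the maximum of $\Phi$ we have $u=v+Nc$. For $u=(1,z)/\epsilon$ this equation reads
\[
\eta=z+\epsilon B(\eta),\qquad \epsilon N=w(\eta)+\epsilon A(\eta),
\]
where $A=w\,\partial_1\Sigma$ and $B=\sqrt{1+\eta^2}\,b_\Sigma$. Put $\alpha=A+Bw'$. Lagrange's inversion formula yields
\[
\epsilon N=w+\epsilon\alpha+\frac{\epsilon^2}2\big(2B\alpha'-B^2w''\big)
+\frac{\epsilon^3}6\big(3B^2\alpha'-2B^3w''\big)'+O(\epsilon^4),
\]
with the right side evaluated at $z$.

Let $\widetilde B$ be the analogue of $B$ for $\widetilde\Sigma$, and let $e=B-\widetilde B=\sqrt{1+\eta^2}\,b_p$. This function has isolated zeros. Comparing the coefficients of $\epsilon$, $\epsilon^2$ and $\epsilon^3$ in \eqref{eq:contact}, we get in turn
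\begin{equation}\label{eq:three}
\partial_1p=-\frac{e\,w'}{w},\qquad \alpha'=\frac{B+\widetilde B}2\,w'',\qquad (w''e^3)'=0 .
\end{equation}

The zeros of $w''$ are also isolated. Otherwise $\beta\cdot(c_0\cos\theta+c_1\sin\theta)^k=\sigma$ would hold on the arc for some constants $c_0,c_1$. It would then hold on the whole circle, which is impossible. A direct computation, using the second identity in \eqref{eq:three}, now gives
\begin{equation}\label{eq:skew}
\det(v',c')=-\frac{\alpha'-Bw''}{w^2}=\frac{e\,w''}{2w^2}\not\equiv0 .
\end{equation}

\smallskip\noindent\emph{Step 3: Equation~\eqref{eq:crossed} holds for neither value of $\tau$.}
Suppose that it holds for one of them. By \eqref{eq:ell}, the coefficient of $R^{-1}$ in $M_U$ is linear in $U$. It vanishes for $U=T-\widetilde S$ and for $U=S-\widetilde T$, hence for their average $p$. So
\begin{equation}\label{eq:ap}
a_p=\frac\kappa2\frac{d}{d\theta}\Big(\frac{b_p}\kappa\Big).
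\end{equation}

Choose the axes so that $p|_{\partial K}$ is maximal at $\theta=0$, and let $\eta\to0^+$. Then $e\sim c_0\eta^j$ with $c_0\ne0$ and an integer $j\ge1$. Also $w$ equals $\eta^{-\gamma}$ times a function that is positive and analytic at $0$, for some $\gamma\ge0$. Since $w''e^3$ is a nonzero constant, we must have $\gamma>0$ and $3j=\gamma+2$.

We have $\partial_1p=a_p\cos\theta-b_p\sin\theta$. So the first identity in \eqref{eq:three} gives $a_p\sim\gamma c_0\eta^{j-1}$. On the other hand, \eqref{eq:ap} gives $a_p\sim\frac j2c_0\eta^{j-1}$. Thus $\gamma=j/2$ and $5j=4$, which is impossible.

\smallskip\noindent\emph{Step 4: Equation~\eqref{eq:direct} cannot hold for both values of $\tau$.}
Suppose that it does. The series $M_T-M_S$ is twice the sum of the monomials $\mu^jR^{-n}$ of $L_T-L_S$ with $n-j$ even. For odd $k$ it would begin with the nonzero term $2\mu\,k!\,\beta R^{-k}$. Hence $k$ is even, and the coefficient of $R^{-n}$ in $M_T-M_S$ has degree at most $n-k$. This coefficient has five zeros, so it vanishes identically for $n\le k+4$. By \eqref{eq:top} we get $\varepsilon Q=O(\varepsilon^5)$, that is, $Q(u)=O(|u|^{-4})$.

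Along the curve of maxima $\dot y=\Phi_{y\rho}/J$. Therefore
\begin{equation}\label{eq:cubic}
-NJ^2Q=N\big(J\Phi_{yy\rho}+\Phi_{yyy}\Phi_{y\rho}\big)+(k+3)J\big(J\Phi_{\rho\rho}+\Phi_{y\rho}^2\big).
\end{equation}
Fix the boundary point $y$ and let $u=v(y)+Nc(y)$. Each derivative of $\Phi$ at that point is affine in $N$, so the right side of \eqref{eq:cubic} is a polynomial in $N$. The left side is $O(1/N)$ as $N\to+\infty$. Hence this polynomial vanishes for all real $N$.

We have $J=J_1(N-N_*)$ for some $N_*(y)$, where $J_1=-c\cdot x_{yy}>0$ because the curvature is positive. Put $u_*=v+N_*c$, and let primes now denote $d/dy$. At $(y,u_*(y))$ we have $\Phi_y=0$, $\Phi_\rho=-N_*$ and $\Phi_{yy}=0$. Differentiate these three identities in $y$. The first gives $u_*'\cdot x_y=0$, so $u_*'=sc$ for some scalar function $s(y)$. The other two give
\[
\Phi_{y\rho}=s-N_*',\qquad \Phi_{yyy}=sJ_1 .
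\]
In particular $v'+N_*c'=\Phi_{y\rho}\,c$. By \eqref{eq:skew}, $\Phi_{y\rho}\not\equiv0$ along $u_*$.

Evaluating the polynomial at $N=N_*$ now gives $N_*s\equiv0$. If $N_*\equiv0$, the derivative of the polynomial at $N=0$ is $(k+4)J_1s^2$, which must also vanish. So $s\equiv0$ in either case, and $u_*$ is a constant vector. Consequently $b_\Sigma=-u_*\cdot\nu'$ on the arc, and by analyticity on the whole circle. Then $b_{\widetilde\Sigma}(\theta)=-b_\Sigma(\theta+\pi)=b_\Sigma(\theta)$, which contradicts $b_p\not\equiv0$.

Steps 3 and 4 exhaust the alternatives \eqref{eq:direct} and \eqref{eq:crossed}. Hence $\delta\equiv0$ in case (ii), and the theorem follows. \qed

\section{Verification on an example}

Take $\tau=1$ and $S(x)=\frac12x\cdot\mathsf Ax$, with $\mathsf A$ real, symmetric and invertible. Then
\begin{equation}\label{eq:fresnel}
H(h)=2\cos S(h)\int_\Omega e^{i\mathsf Ah\cdot x}\,dx .
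\end{equation}
For $\Omega=(-1,1)$ and $S=x^2/2$, direct integration gives $C(t)=2t^{-1}\sin(t\mp t^2/2)$ when $0<\pm t<2$. The two expressions add up to $4t^{-1}\sin t\,\cos(t^2/2)$. This is \eqref{eq:fresnel}, as the Reflection Lemma requires.

For a general smooth bounded $\Omega$, Equation~\eqref{eq:fresnel} shows that this one spectrum determines the Fourier transform of $1_\Omega/|\Omega|$, and hence $\Omega$. In other words, a single Fresnel diffraction pattern determines any smooth aperture, which need be neither convex nor connected.

\section{Sample complexity}

If a bound on the degree is known, finitely many values of the spectrum are enough.

\begin{corollary}
Fix an ovaloid $K$ and $\tau>0$. Let $V$ be the space of real polynomials of degree at most $m$ that vanish at $0$, and let $n=\dim V$. For almost every choice of $u_1,\dots,u_{2n+1}\in\R^d$, the values $P^S_\tau(u_j)$ determine every $S\in V$, up to its twin if $K$ is symmetric. On each bounded subset of $V$, there are constants $C_0,\vartheta>0$ such that
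\[
\min\big(\|T-S\|,\|T-\widetilde S\|\big)\le C_0\max_j\big|P^S_\tau(u_j)-P^T_\tau(u_j)\big|^\vartheta .
\]
The term with $\widetilde S$ is omitted if $K$ has no centre of symmetry.
\end{corollary}

\noindent\emph{Proof.} \citet{Sontag} proved the following for a real-analytic function $\Psi$ on $\R^n\times\R^d$. For almost every $u_1,\dots,u_{2n+1}$, the equalities $\Psi(a,u_j)=\Psi(b,u_j)$ for all $j$ imply $\Psi(a,\cdot)=\Psi(b,\cdot)$, simultaneously for all $a,b$. Apply this to $\Psi(S,u)=P_\tau^S(u)$ and use Theorem~\ref{thm:one}.

The \L ojasiewicz inequality says that, on a compact set, the modulus of an analytic function is at least a constant times a power of the distance to its zero set. Applied to $\sum_j(P^S_\tau(u_j)-P^T_\tau(u_j))^2$ on $V\times V$, it gives the estimate. \qed

\section{Discussion}

The limit $\tau\to0$ is needed if the power spectrum is to be read directly as a gradient density. Our results show that the information is already present at finite $\tau$. Finitely many spectra give any prescribed moment of the gradient exactly, for every smooth function on a smooth domain. Up to the trivial ambiguities, one spectrum identifies a polynomial on an ovaloid, and two identify an analytic function on a symmetric analytic oval.

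Several questions are left open. We do not know whether one spectrum suffices for all analytic functions on the disc. Theorem~\ref{thm:two} is proved only in the plane and only for symmetric domains. Finally, the constants in the stability estimate are not explicit, and the proofs do not supply a practical reconstruction algorithm.

\begin{thebibliography}{99}
\bibitem[Barakat and Newsam(1984)]{BN} Barakat, R., Newsam, G., 1984. Necessary conditions for a unique solution to two-dimensional phase recovery. J. Math. Phys. 25, 3190--3193.
\bibitem[Bianchi(2016)]{Bianchi} Bianchi, G., 2016. The covariogram and Fourier--Laplace transform in $\C^n$. Proc. London Math. Soc. 113, 1--23. arXiv:1312.7816.
\bibitem[Chimitt et al.(2025)]{Chimitt} Chimitt, N., Almuallem, A., Guo, Q., Chan, S.H., 2025. Wavefront estimation from a single measurement: uniqueness and algorithms. arXiv:2504.09395.
\bibitem[Fienup et al.(1993)]{Fienup} Fienup, J.R., Marron, J.C., Schulz, T.J., Seldin, J.H., 1993. Hubble Space Telescope characterized by using phase-retrieval algorithms. Appl. Opt. 32, 1747--1767.
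\bibitem[Gonsalves(1982)]{Gonsalves} Gonsalves, R.A., 1982. Phase retrieval and diversity in adaptive optics. Opt. Eng. 21, 829--832.
\bibitem[Gurumoorthy and Rangarajan(2014)]{GR} Gurumoorthy, K.S., Rangarajan, A., 2014. Error bounds for gradient density estimation computed from a finite sample set using the method of stationary phase. arXiv:1404.1147.
\bibitem[Gurumoorthy et al.(2011)]{GRB} Gurumoorthy, K.S., Rangarajan, A., Banerjee, A., 2011. An application of the stationary phase method for estimating probability densities of function derivatives. arXiv:1108.1783.
\bibitem[Gurumoorthy et al.(2012)]{GRC} Gurumoorthy, K.S., Rangarajan, A., Corring, J., 2012. Gradient density estimation in arbitrary finite dimensions using the method of stationary phase. arXiv:1211.3038.
\bibitem[Hayes(1982)]{Hayes} Hayes, M.H., 1982. The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform. IEEE Trans. Acoust. Speech Signal Process. 30, 140--154.
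\bibitem[H\"ormander(1990)]{Hormander} H\"ormander, L., 1990. The Analysis of Linear Partial Differential Operators I, 2nd ed. Springer.
\bibitem[Kirste and Porod(1962)]{KP} Kirste, R., Porod, G., 1962. R\"ontgenkleinwinkelstreuung an kolloiden Systemen. Kolloid-Z. 184, 1--7.
\bibitem[Klibanov(2006)]{Klibanov} Klibanov, M.V., 2006. On the recovery of a 2-D function from the modulus of its Fourier transform. J. Math. Anal. Appl. 323, 818--843.
\bibitem[Klibanov et al.(1995)]{KST} Klibanov, M.V., Sacks, P.E., Tikhonravov, A.V., 1995. The phase retrieval problem. Inverse Problems 11, 1--28.
\bibitem[Kobayashi(1989)]{Kobayashi} Kobayashi, T., 1989. Asymptotic behaviour of the null variety for a convex domain in a non-positively curved space form. J. Fac. Sci. Univ. Tokyo Sect. IA Math. 36, 389--478.
\bibitem[Koblitz(1984)]{Koblitz} Koblitz, N., 1984. $p$-adic Numbers, $p$-adic Analysis, and Zeta-Functions, 2nd ed. Springer.
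\bibitem[Martinache(2013)]{Martinache} Martinache, F., 2013. The asymmetric pupil Fourier wavefront sensor. Publ. Astron. Soc. Pac. 125, 422--430.
\bibitem[Matheron(1975)]{Matheron} Matheron, G., 1975. Random Sets and Integral Geometry. Wiley.
\bibitem[Sanz and Huang(1984)]{SH} Sanz, J.L.C., Huang, T.S., 1984. Phase reconstruction from magnitude of band-limited multidimensional signals. J. Math. Anal. Appl. 104, 302--308.
\bibitem[Sontag(2002)]{Sontag} Sontag, E.D., 2002. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. J. Nonlinear Sci. 12, 553--583.
\bibitem[Walther(1963)]{Walther} Walther, A., 1963. The question of phase retrieval in optics. Optica Acta 10, 41--49.
\bibitem[Wu and Schmidt(1971)]{WS} Wu, H., Schmidt, P.W., 1971. Intersect distributions and small-angle X-ray scattering theory. J. Appl. Cryst. 4, 224--231.
\end{thebibliography}

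\appendix
\section{Proof of Lemmas}\label{app}

\noindent\emph{1. Proof of Section Lemma}

For $s_-<s<s_+$ the hyperplane $\nu\cdot x=s$ is transversal to $\partial K$, so the section integral is smooth there. Near $x(\nu)$, the Morse lemma gives coordinates $(z,r)$, with $r=s_+-s$, in which $K=\{|z|^2\le r\}$. The section integral becomes
\[
r^{\gamma-1}\int_{|z|\le1}f_1(\sqrt r\,z,r)\,dz,
\]
where $f_1$ is $f$ times a Jacobian. The last integral is even in $\sqrt r$, hence smooth in $r$. Its value at $r=0$ is a dimensional constant times $f(x(\nu))\kappa(\nu)^{-1/2}$. The other endpoint is treated in the same way.

We can thus write the section integral as $[(s_+-s)(s-s_-)]^{\gamma-1}$ times a polynomial, plus a remainder that vanishes to high order at both ends. Integration by parts bounds the Fourier transform of the remainder by $O(|t|^{-\gamma-1}e^{s_+\operatorname{Im}t})$. The first part transforms into Bessel functions and their derivatives. By Hankel's expansion it contributes, up to the same error, two terms of moduli $A_\pm|t|^{-\gamma}e^{s_\pm\operatorname{Im}t}$. Since $s_-<s_+$, this gives \eqref{eq:halfplane}. \qed

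\medskip\noindent\emph{2. Proof of Independence Lemma}

Suppose that $\sum c_jG_{S_j}=0$. We may assume that every $c_j$ is nonzero and that $S_j(0)=0$. Choose $\omega\in\R^d$ at which the leading forms of all nonzero $S_j$, and of all differences $S_j-S_k$ with $j\ne k$, are nonzero.

Let $S$ be one of the $S_j$, of degree $m\ge2$ and with leading form $S^\circ$. Then
\[
S(r\omega+x)=S(r\omega)+r^{m-1}\phi(x,1/r),
\]
where $\phi$ is a polynomial and $\phi(x,0)=\nabla S^\circ(\omega)\cdot x$. By Euler's identity, $\nabla S^\circ(\omega)\ne0$. So for large $r$, the function $\phi(\cdot,1/r)$ has no critical point in $K$. Its restriction to $\partial K$ has exactly two critical points, both nondegenerate.

Repeated integration by parts reduces $G_S(r\omega)$ to boundary integrals. Stationary phase with the parameter $1/r$ \citep[Theorem~7.7.6]{Hormander} then gives, as $r\to+\infty$,
\begin{equation}\label{eq:Gasym}
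G_S(r\omega)=r^{-(m-1)(d+1)/2}\big(b^+e^{i\varphi^+(r)}+b^-e^{i\varphi^-(r)}+o(1)\big).
\end{equation}
Here $b^\pm$ are nonzero constants, and $\varphi^+$, $\varphi^-$ are the maximum and minimum of $S(r\omega+x)$ over $x\in K$. Each of $\varphi^\pm$ is $r^m$ times a smooth function of $1/r$. Moreover $\varphi^+-\varphi^-\sim cr^{m-1}$ with $c>0$.

If $S_j$ has degree at most one, then $G_{S_j}(r\omega)=|K|e^{irS_j(\omega)}$. If any such $S_j$ occurred, \eqref{eq:Gasym} would make a nontrivial sum of exponentials with distinct frequencies tend to zero. This is impossible. So the least degree $m$ among the $S_j$ is at least two, and \eqref{eq:Gasym} gives
\begin{equation}\label{eq:sum}
\sum_{\deg S_j=m}c_j\big(b_j^+e^{i\varphi_j^+(r)}+b_j^-e^{i\varphi_j^-(r)}\big)\longrightarrow0 .
\end{equation}

Among the polynomials in this sum, let $S_1$ be the one for which $S_1(r\omega)$ is eventually largest. For the others, $(S_1-S_j)(r\omega+x)\sim c'_jr^{m_j}$ uniformly in $x\in K$, with $c'_j>0$ and $m_j\ge1$. Hence $\varphi_1^+-\varphi_j^+\sim c'_jr^{m_j}$.

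It follows that the difference $\psi$ between $\varphi_1^+$ and any other phase in \eqref{eq:sum} has the form $r^n\chi(1/r)$, with $n\ge1$, $\chi$ smooth and $\chi(0)>0$. One integration by parts gives $R^{-1}\int_R^{2R}e^{-i\psi}dr\to0$. Multiplying \eqref{eq:sum} by $e^{-i\varphi_1^+}$ and averaging over $[R,2R]$, we get $c_1b_1^+=0$, a contradiction. \qed

\medskip\noindent\emph{3. Proof of Expansion Lemma}

Apply the proof of the Section Lemma to $f=e^{\mu U}$. Near $s_+$, the section integral is $r^{1/2}$ times a smooth function of $r$. Its Taylor coefficients are $e^{\mu U(x(\nu))}$ times real polynomials in $\mu$, and they are analytic in $\theta$. Watson's lemma gives the expansion in (a), and taking the formal logarithm defines $L_U$.

In the Fourier integral, the endpoint $s_+$ contributes the same series with $R=-it$. The substitution $x\to-x$ turns the contribution of $s_-$ into the conjugate of the contribution of $s_+$ for $\widetilde U$. This proves (b).

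To compute the first terms, use the normal angle $\theta+\phi$ and the distance $r$ to the boundary as coordinates. Let $\varrho=1/\kappa$. The area element is $(\varrho(\theta+\phi)-r)\,d\phi\,dr$, and
\[
\nu\cdot x=s_+-\tfrac12\varrho\phi^2-\tfrac13\varrho'\phi^3-r\cos\phi+O(\phi^4).
\]
Up to $O(R^{-2})$ it follows that $\langle\phi\rangle_0=0$, $\langle\phi^2\rangle_0=\kappa/R$ and $\langle r\rangle_0=1/R$. Since $dU/d\theta=b_U/\kappa$ along $\partial K$, we obtain \eqref{eq:ell}. To leading order $r$ is exponentially distributed with rate $R$, which gives the formula for $\langle V\rangle_U$.

For small real $\varepsilon$, the function $\nu\cdot x+\varepsilon U$ has a unique maximum on $K$. This maximum lies on $\partial K$ and is nondegenerate along $\partial K$, and the normal derivative there is nonzero. Laplace's method gives the expansion in (c), uniformly in $\varepsilon$ and with smooth coefficients. By uniformity we may put $\varepsilon=\mu/R$ for fixed real $\mu$. The result equals $L_U$ because asymptotic expansions are unique. \qed

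\medskip\noindent\emph{4. Proof of Reflection Lemma}

Let $\Omega=\{\rho>0\}$, with $\rho$ smooth and $\nabla\rho\ne0$ on $\partial\Omega$. The map $(y,\omega)\mapsto\omega\cdot\nabla\rho(y)$ is a submersion on $\partial\Omega\times\R^d$. By Sard's theorem, $0$ is a regular value of $\omega\cdot\nabla\rho|_{\partial\Omega}$ for almost every $\omega$. Fix such an $\omega$.

On a collar around $\partial\Omega$, use coordinates $y\in\partial\Omega$ and $s=\rho(x)$, with $dx=j(y,s)\,dy\,ds$. Let $t$ be small. Outside the collar, $x+t\omega\in\Omega$ if and only if $x\in\Omega$. Inside it, the implicit function theorem shows that $x+t\omega\in\Omega$ if and only if $s>tg(y,t)$. Here $g$ is smooth and $g(y,0)=-\omega\cdot\nabla\rho(y)$.

Put $w_t(x)=f(x+t\omega)\overline{f(x)}$, and define
\[
W(y,t)=\int_0^{tg(y,t)}w_t\,j\,ds,\qquad
C_\pm(t)=\int_\Omega w_t\,dx-\int_{\{\pm g(\cdot,t)>0\}}W(y,t)\,dy .
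\]
Since $0$ is a regular value of $g(\cdot,t)$, both $C_+$ and $C_-$ are smooth in a full neighbourhood of $t=0$. Up to a null set, $\Omega\setminus(\Omega-t\omega)=\{0<s<tg\}$. Hence $C(t\omega)=C_\pm(t)$ for $\pm t\ge0$. Finally,
\[
C_+(t)+C_-(t)=2\int_\Omega w_t\,dx-\int_{\partial\Omega}W\,dy
=\int_\Omega w_t\,dx+\int_{\Omega-t\omega}w_t\,dx=H(t\omega).
\]
This proves the lemma. \qed

\medskip\noindent\emph{5. Proof of Obstruction Lemma}

Let $h$ be close to $x(\nu)-x(-\nu)$. If $x$ and $x+h$ both lie in $K$, then $x$ is close to $x(-\nu)$ and $x+h$ is close to $x(\nu)$. For such $h$, the autocorrelation over $\Omega$ equals the autocorrelation over $K$. So the autocorrelations of $e^{iS/\tau}1_K$ and $e^{iT/\tau}1_K$ agree on a nonempty open subset of $D=\operatorname{int}(K-K)\setminus\{0\}$. The set $D$ is connected for $d\ge2$. For $d=1$ its two halves are related by $C(-h)=\overline{C(h)}$. It therefore suffices to show that these autocorrelations are analytic on $D$.

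Let $\rho$ be a defining function analytic on $K$, for instance the solution of $\Delta\rho=-1$ that vanishes on $\partial K$. Put $\rho_1=\rho(x)$ and $\rho_2=\rho(x+h)$. For $h\in D$ the hypersurfaces $\rho_1=0$ and $\rho_2=0$ are transversal. Indeed, equal normals at a common point would give $h=0$, and opposite normals would give $h\in\partial(K-K)$. Hence the matrix $\Gamma_{ab}=\nabla\rho_a\cdot\nabla\rho_b+\delta_{ab}\rho_a^2$ is invertible on $K\cap(K-h)$.

For a small vector $\zeta$, let $\partial_\zeta=\zeta\cdot\nabla_h$, and consider the analytic vector field
\[
\partial_\zeta-\sum_{a,b}(\Gamma^{-1})_{ab}\,(\partial_\zeta\rho_b)\,\nabla\rho_a\cdot\nabla_x .
\]
It maps each $\rho_a$ to a multiple of $\rho_a$. Its flow for unit time therefore carries $K\cap(K-h)$ onto $K\cap(K-h-\zeta)$, and it is analytic in $(x,\zeta)$. After this change of variables, $C(h+\zeta)$ is the integral of an analytic function over a fixed compact set. It is therefore analytic in $\zeta$. \qed

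\end{document}
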